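# An exact condition for support recovery by marginal regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal regression (MR) selects the covariates most correlated with the response. Kazemitabar, Amini and Talwalkar showed that *MR incoherence* guarantees uniform support recovery when the nonzero coefficients differ in size by a factor of at most $R$. They proved it necessary if $R\ge2$ or the active covariates are uncorrelated. We settle the remaining cases with a condition that is necessary and sufficient for every spread, slack and correlation matrix. For each fixed $R>1$, checking it takes the same order of time as checking MR incoherence, whereas at $R=1$ the problem is coNP-complete. We also find the exact level of correlation up to which MR incoherence itself is necessary, and show that it is always necessary when all supports of a given size must be recovered. Finally, we disprove the conjecture that uniform recovery by MR implies Lasso incoherence, and determine the parameters for which that implication holds.

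**Keywords:** marginal regression; support recovery; incoherence; independence screening; subset sum.

## 1 Introduction

Marginal regression is among the cheapest methods of variable selection, and its success depends on the correlation matrix $\Sigma$ of the covariates. Fix a support $S\subset[p]$ of size $s$. Suppose that the coefficients on $S$ have magnitude at least $\rho$ and differ in magnitude by a factor of at most $R$. For which $\Sigma$ does MR always separate $S$ from its complement with slack $\delta$?

The main theorem of Kazemitabar, Amini and Talwalkar [6] gives a sufficient condition, MR incoherence (MRI), which is also necessary when $R\ge2$ or $\Sigma_{SS}=I$. For $R<2$ they report that necessity can fail, and they expect the exact condition to be combinatorial. We complete their theorem as follows, writing $\delta'=\delta/\rho$.

- **An exact condition.** Recovery is equivalent to a shortest-path inequality in an explicit graph. For each fixed $R>1$ it can be checked in $O(s^2p)$ operations (Theorem 1). The growth of the cost as $R\downarrow1$ is unavoidable under standard complexity assumptions (Proposition 1).
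- **The exact range of MRI.** Put $\theta=R-1+\delta'$. MRI is necessary whenever the on-support correlations are at most $(1+\theta)/\lceil1/\theta\rceil$ in absolute value, and this threshold is sharp (Theorem 2). Both cases of [6] are special cases.
- **Unknown support.** If all supports of size $s$ must be recovered, MRI is necessary and sufficient for every $R\ge1$ (Theorem 3).
- **Comparison with the Lasso.** Recovery by MR forces Lasso incoherence exactly when $R+\delta'\ge2$. In particular, the conjecture in [6, Section 3] is false (Theorem 4).

**Related work.** Fan and Lv [2] studied MR as a screening device, and Genovese et al. [3] compared it with the Lasso. The closest result besides [6] is due to Wang, Leng and Dunson [9]. They treat recovery of the support together with the signs, and Remark 1 compares their condition with ours.

The connection between recovery and signed sums of a column of $\Sigma$ appears in the proofs of [6]. Our graph is built by merging nearby partial sums, a standard device in knapsack approximation [5, 7] and in branching programs for halfspaces [4, 8]. Kellerer et al. [7] observed that such a scheme can be exact when the optimum is well below the capacity. Here the recovery property itself creates the gap that makes merging exact.

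**Notation.** We write $\Sigma_{Sj}$ for column $j$ restricted to the rows in $S$, and $|v|_{\min}=\min_i|v_i|$. Signs are taken entrywise, with $\operatorname{sign}(0)=1$. A *signed sum* of $c_1,\dots,c_q$ is a number $\sum_i z_ic_i$ with $z_i\in\{\pm1\}$. For a matrix, $\|A\|_\infty$ is the largest absolute row sum and $\|A\|_{\rm op}$ is the spectral norm.

## 2 Exact selection by marginal regression

We first characterize recovery at the population level, and then record the consequence for finite samples. Proofs are in the appendix.

### 2.1 The population level

Let $Y=\beta^TX+\varepsilon$, where $X\in\mathbb R^p$ and $\varepsilon$ are centered and uncorrelated, and $\Sigma=\operatorname{cov}(X)$ has unit diagonal. Population MR selects the $s$ entries of $r=\operatorname{cov}(X,Y)=\Sigma\beta$ that are largest in absolute value. For $1\le s=|S|<p$, $\rho>0$ and $1\le R<\infty$, let
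$$\Gamma_{S,\rho,R}=\{\beta:\ \beta_{S^c}=0,\ |\beta_S|_{\min}\ge\rho,\ \|\beta_S\|_\infty\le R|\beta_S|_{\min}\}.$$
We say that MR *recovers $S$ uniformly with slack $\delta\ge0$* if
$$|r_j|>|r_k|+\delta\qquad\text{for all }\beta\in\Gamma_{S,\rho,R},\ j\in S,\ k\in S^c.\tag{1}$$
This is the form of the recovery property used in the proof of [6, Theorem 1]. Recovery for $R=\infty$ amounts to recovery for all finite $R$.

Let $B_R=\{\beta\in\mathbb R^S:1\le|\beta_i|\le R\text{ for all }i\}$. By scaling, (1) is equivalent to
$$m_{jk}:=\min_{\beta\in B_R}\big(|\langle\Sigma_{Sj},\beta\rangle|-|\langle\Sigma_{Sk},\beta\rangle|\big)>\delta'\qquad\text{for all }j\in S,\ k\in S^c.\tag{2}$$
We write $\Sigma\in\mathrm{REC}_S(\delta';R)$ when (2) holds. (In [6] the class is defined with $|\beta_S|_{\min}>\rho$. This only replaces $>$ by $\ge$ in (2) when $\delta>0$.)

After rearranging, the condition $\Sigma\in\mathrm{MRI}_S(\delta';R)$ of [6] says that for all $j\in S$ and $k\in S^c$,
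$$\phi_j-R\sum_{i\in S\setminus\{j\}}|\phi_i|>\delta'\qquad\text{for both }\phi=\Sigma_{Sj}\pm\Sigma_{Sk}.\tag{3}$$
Under (3), the sign of $r_j$ is determined by that of $\beta_j$ alone. In general several coefficients determine it jointly, and the following graph records how.

Fix $j\in S$, put $a=\Sigma_{Sj}$, and define
$$g_j=\frac{(R-1)\|a\|_1+2\delta'}{R+1},\qquad H_j=\{i\in S:|a_i|>g_j\}=\{i_1,\dots,i_h\}.$$
Start with the layer $V_0=\{0\}$. For $t=1,\dots,h$, build the layer $V_t$ as follows.

1. List $U_t=\{x\pm a_{i_t}:x\in V_{t-1}\}$ in increasing order.
2. Keep the first element, and then each element that exceeds the last kept one by more than $2g_j$. The kept elements form $V_t$.
3. For $x\in V_{t-1}$ and $\zeta\in\{\pm1\}$, draw an edge labeled $\zeta$ from $x$ to the largest element of $V_t$ not exceeding $x+\zeta a_{i_t}$.

Each $z\in\{\pm1\}^{H_j}$ labels one path from $V_0$ to $V_h$. Let $F_j(z)$ be the sign of its endpoint. With $\psi(u)=\min(u,Ru)$, set
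$$L_j(\phi)=\min_{z\in\{\pm1\}^{H_j}}\ \sum_{i\in H_j}\psi\big(F_j(z)z_i\phi_i\big)\;-\;R\|\phi_{S\setminus H_j}\|_1.\tag{4}$$
The minimum is the smaller of two shortest-path lengths, one for each sign of the endpoint. The graph does not depend on the off-support covariates.

**Definition 1 (Path incoherence).** We write $\Sigma\in\mathrm{PI}_S(\delta';R)$ if $L_j(\Sigma_{Sj}\pm\Sigma_{Sk})>\delta'$ for all $j\in S$, $k\in S^c$ and both signs.

**Theorem 1 (Exact population consistency).** *Let $R\ge1$ and $\delta'\ge0$.*

*(a) For every correlation matrix $\Sigma$, MR recovers $S$ uniformly with slack $\rho\delta'$ if and only if $\Sigma\in\mathrm{PI}_S(\delta';R)$. In that case $m_{jk}=\min_\pm L_j(\Sigma_{Sj}\pm\Sigma_{Sk})$.*

*(b) Suppose $(R,\delta')\ne(1,0)$, and put*
$$N=\frac{R+1}{R-1+2\delta'/s}.$$
*Then $|H_j|<N$, each layer has at most $N+1$ vertices, and path incoherence can be decided in*
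$$O\big(sp\,(s+N\min\{s,N\})\big)$$
*arithmetic operations and comparisons.*

For fixed $R>1$ the cost is $O(s^2p)$, as for a direct check of (3). On rational input it is at most $N+1$ times a polynomial in the input length. The next result shows that the exponent of $N$ is optimal under the strong exponential time hypothesis (SETH).

**Proposition 1.** *Consider deciding whether $\Sigma\in\mathrm{REC}_S(\delta';R)$ for rational inputs with $\Sigma_{SS^c}=0$ and $\|\Sigma-I\|_{\rm op}\le3/5$.*

*(a) For $R=1$ and $\delta'=0$, the problem is coNP-complete.*

*(b) Under SETH, there is no $\epsilon>0$ for which it can be solved in time $N^{1-\epsilon}$ times a polynomial in the input length. This holds both for $R=1$ with $\delta'>0$ part of the input, and for $\delta'=0$ with $R>1$ part of the input.*

When $R$ is not too close to $1$, the graph is small enough to eliminate.

**Example 1 (Closed form for $R\ge3/2$).** If $R\ge3/2$, recovery holds if and only if each $j\in S$ satisfies one of two alternatives. Either (3) holds for all $k\in S^c$, or $|H_j|=3$ and
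$$\sum_{i\in H_j}\tilde\phi_i-(1+R)\max_{i\in H_j}\tilde\phi_i-R\|\phi_{S\setminus H_j}\|_1>\delta'\tag{5}$$
for all $k\in S^c$ and $\phi=\Sigma_{Sj}\pm\Sigma_{Sk}$. Here $\tilde\phi_i=\operatorname{sign}(\Sigma_{ij})\phi_i$.

We next determine when path incoherence reduces to MRI. Let $\mu_S$ be the largest absolute off-diagonal entry of $\Sigma_{SS}$ (zero if $s=1$), and put
$$\theta=R-1+\delta',\qquad \mu^*(\theta)=\frac{1+\theta}{\lceil1/\theta\rceil}\ \ (\theta>0),\qquad\mu^*(0)=0.$$

**Theorem 2 (Exact range of MR incoherence).** *Let $R\ge1$ and $\delta'\ge0$.*

*(a) If $\mu_S\le\mu^*(\theta)$, then $\Sigma\in\mathrm{REC}_S(\delta';R)$ if and only if $\Sigma\in\mathrm{MRI}_S(\delta';R)$. The hypothesis is automatic when $R+\delta'\ge2$.*

*(b) If $R+\delta'<2$, then $\mu^*(\theta)<1$. For every $\mu_0>\mu^*(\theta)$ there are $p$, $S$ and a positive definite $\Sigma$ with $\mu_S\le\mu_0$ for which recovery holds and MRI fails.*

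Since $\mu^*(\theta)\ge\theta$, part (a) applies whenever $R+\delta'\ge1+\mu_S$. The two cases in [6] correspond to $\mu_S\le1$ and $\mu_S=0$. Between them, for instance, MRI is necessary at $R=3/2$, $\delta'=0$ for on-support correlations up to $3/4$, and this value cannot be raised.

In practice $S$ is unknown, and one wants a guarantee for all supports of size $s$. Then no restriction on $R$ or $\mu_S$ is needed.

**Theorem 3 (All supports).** *Let $R\ge1$, $\delta'\ge0$ and $\Sigma\in\mathrm{REC}_S(\delta';R)$. Suppose that for each $j\in S$ there is $k\in S^c$ with $\Sigma\in\mathrm{REC}_{(S\setminus\{j\})\cup\{k\}}(0;1)$. Then $\Sigma\in\mathrm{MRI}_S(\delta';R)$. Consequently, for $1\le s<p$,*
$$\bigcap_{|S|=s}\mathrm{REC}_S(\delta';R)=\bigcap_{|S|=s}\mathrm{MRI}_S(\delta';R).$$

**Remark 1.** By Lemma 3 below, MRI is equivalent to recovery of the support together with the signs. Theorem 3 therefore shows that, for MR, the sign requirement imposed in [9] holds automatically.

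The restricted diagonal dominance condition of [9, Definition 3.1] asks for
$$1>R\max_\pm\sum_{i\in S\setminus\{j\}}|\Sigma_{ij}\pm\Sigma_{ik}|+|\Sigma_{jk}|.$$
It is stated there to be necessary and sufficient for signed recovery, but in this form it is only sufficient. Take $p=3$, $s=2$, $R=1$ and all correlations equal to $1/2$. For $\beta=e_1$, $e_1+e_2$ and $e_1-e_2$ we get $r=(1,\frac12,\frac12)$, $(\frac32,\frac32,1)$ and $(\frac12,-\frac12,0)$. So all supports of size at most two are recovered with their signs, while the displayed condition reads $1>3/2$.

### 2.2 Recovery under sampling

Let $X$ and $\varepsilon$ be independent Gaussians with $\operatorname{var}(\varepsilon)=\sigma^2$, and let $\hat r=n^{-1}\sum_{i\le n}x_iy_i$ be computed from $n$ independent observations. The concentration lemma of [6, Section 2.2] gives constants $c_0,c_1,c_2>0$ such that, if $\log p\le c_0n$, then
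$$\|\hat r-r\|_\infty\le\big(\sqrt{\beta^T\Sigma\beta}+\sigma\big)\sqrt{c_2\log p/n}$$
with probability at least $1-2p^{-c_1}$. By (1), an error of at most $\delta/2$ in each coordinate does not change the selected set. Theorem 1 thus extends the sampling guarantee of [6] to every design that has the required population slack.

**Corollary 1.** *Let $\Sigma\in\mathrm{PI}_S(\delta';R)$ with $\delta'>0$, let $\beta\in\Gamma_{S,\rho,R}$, and let $\log p\le c_0n$. Sample MR selects $S$ with probability at least $1-2p^{-c_1}$ if*
$$n\ge4c_2\big(\sqrt{\beta^T\Sigma\beta}+\sigma\big)^2(\rho\delta')^{-2}\log p.$$

## 3 The taxonomy of recovery conditions revisited

Lasso incoherence requires that $\Sigma_{SS}$ be invertible and $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty<1$. It is equivalent to condition (F3) in the taxonomy of [6], while their condition (F2) is $\Sigma\in\mathrm{REC}_S(0;1)$. They conjectured that (F2) implies (F3).

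**Theorem 4.** *Let $R\ge1$ and $\delta'\ge0$.*

*(a) $\mathrm{MRI}_S(\delta';R)$ implies Lasso incoherence. Hence so does $\mathrm{REC}_S(\delta';R)$ when $R+\delta'\ge2$.*

*(b) If $R+\delta'<2$, then for every $M>0$ there is a positive definite $\Sigma\in\mathrm{REC}_S(\delta';R)$ with $p=4$, $s=3$ and $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty=M$.*

An explicit counterexample to the conjecture is
$$\Sigma=\begin{pmatrix}1&0.8&0.8&0.2\\0.8&1&0.8&-0.2\\0.8&0.8&1&0\\0.2&-0.2&0&1\end{pmatrix},\qquad S=\{1,2,3\}.$$
For $\beta_S\in\{\pm1\}^3$ we have $|r_j|\ge0.6$ on $S$ and $|r_4|\le0.4$. However, $\Sigma_{SS}^{-1}\Sigma_{S4}=(1,-1,0)^T$ has $\ell_1$ norm $2$.

Theorems 3 and 4(a) show that the conjecture becomes true if (F2) is assumed for all supports of size $s$. The earlier implication of this kind [9, Theorem 4] assumes restricted diagonal dominance with $R>\sqrt s/\lambda$, where $\lambda$ is a lower bound on the sparse eigenvalues. Here $R=1$ suffices, with no eigenvalue assumption.

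## 4 Discussion and extensions

Uniform recovery by population MR is now characterized for every spread and slack. Any fixed spread above one, or any inverse-polynomial slack $\delta'$, makes the characterization checkable in polynomial time.

The proof of Theorem 1(a) uses neither symmetry nor positive semidefiniteness. It therefore applies to any linear score $r=\Phi\beta$, including the screeners of [9], with the rows of $\Phi$ in place of the columns of $\Sigma$. For $R>1$, part (b) then holds with $N=(R+1)/(R-1)$. We have not treated screening with false positives allowed, which is condition (F4) of [6].

## Appendix A: Proofs

When $j\in S$ and $k\in S^c$ are fixed, we write $a=\Sigma_{Sj}$ and $b=\Sigma_{Sk}$, and drop the subscript from $g_j,H_j,F_j,L_j$. We also put $T_j=\sum_{i\in S\setminus\{j\}}|a_i|$. Note that
$$\psi(u)=\min_{1\le v\le R}vu=\tfrac12\big((R+1)u-(R-1)|u|\big).\tag{6}$$

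### A.1 Proof of Theorem 1

We use two lemmas, proved in Section A.2.

**Lemma 1.** *Suppose $m_{jk}>\delta'$. Then $|\langle a,z\rangle|>g$ and $|\langle a_H,z_H\rangle|>g$ for all $z\in\{\pm1\}^S$. For every $\beta\in B_R$, the number $\langle a,\beta\rangle$ is nonzero and has the sign of $\langle a_H,\operatorname{sign}\beta_H\rangle$.*

**Lemma 2.** *If $m_{jk}>\delta'$, then $F(z)=\operatorname{sign}\langle a_H,z\rangle$ for all $z\in\{\pm1\}^H$.*

*Part (a).* For $\beta\in B_R$, write $F_\beta=F(\operatorname{sign}\beta_H)$. Minimize $F_\beta\langle\phi,\beta\rangle$ with $\operatorname{sign}\beta_H=z$ held fixed. A coordinate $i\in H$ contributes $\psi(F(z)z_i\phi_i)$ by (6), and a coordinate $i\notin H$ contributes $-R|\phi_i|$. Hence $L(\phi)=\min_{\beta\in B_R}F_\beta\langle\phi,\beta\rangle$, and
$$\min_\pm L(a\pm b)=\min_{\beta\in B_R}\big(F_\beta\langle a,\beta\rangle-|\langle b,\beta\rangle|\big)\le m_{jk}.\tag{7}$$
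This proves sufficiency. Conversely, if $m_{jk}>\delta'$, Lemmas 1 and 2 give $F_\beta\langle a,\beta\rangle=|\langle a,\beta\rangle|$ on $B_R$. Then (7) is an equality, which proves necessity and the formula for $m_{jk}$.

*Part (b).* Since $1\le\|a\|_1\le s$, we have $g\ge\|a\|_1/N>0$. Every entry indexed by $H$ exceeds $g$ in absolute value, so $h<N$. By induction, the elements of $U_t\supseteq V_t$ are signed sums of $a_{i_1},\dots,a_{i_t}$, so they lie in $[-\|a\|_1,\|a\|_1]$. Consecutive elements of $V_t$ are more than $2g$ apart, which gives $|V_t|\le N+1$.

Each layer is built by merging two sorted lists and scanning the result. To evaluate (4), fix $\tau\in\{\pm1\}$ and give each edge labeled $\zeta$ into layer $t$ the cost $\psi(\tau\zeta\phi_{i_t})$. One pass through the layers finds the cheapest path to an endpoint of sign $\tau$. The minimum in (4) is the smaller of the two results. Each pair $(j,k)$ thus takes $O(s+hN)$ operations, and $h\le\min\{s,N\}$.

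Vertex values and path costs are sums of $O(s)$ entries of $\Sigma$, each multiplied by $\pm1$ or $\pm R$. On rational input they therefore have polynomial bit length. ∎

### A.2 Proofs of the auxiliary lemmas for Theorem 1

Both proofs use the following fact:

$(*)$ Two real numbers outside $[-g,g]$ that differ by at most $2g$ have the same sign.

*Proof of Lemma 1.* By hypothesis, $|\langle a,\beta\rangle|>\delta'\ge0$ on $B_R$. For $z\in\{\pm1\}^S$, the box $\{\beta:1\le z_i\beta_i\le R\}$ is connected, so $\langle a,\cdot\rangle$ has constant sign on it. Replacing $z$ by $-z$ if needed, assume this sign is positive. By (6), the minimum over the box is
$$\tfrac12\big((R+1)\langle a,z\rangle-(R-1)\|a\|_1\big).$$
It exceeds $\delta'$, so $\langle a,z\rangle>g$.

Flipping $z_i$ for $i\notin H$ changes $\langle a,z\rangle$ by at most $2g$. By $(*)$, the sign of $\langle a,z\rangle$ depends only on $z_H$. Averaging over $z_{S\setminus H}$ shows that $\langle a_H,z_H\rangle$ has this same sign and exceeds $g$ in absolute value. The last claim follows because the sign is constant on each box. ∎

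*Proof of Lemma 2.* Let $0=x_0,x_1,\dots,x_h$ be the path labeled by $z$, and put
$$y_t=x_t+\sum_{l>t}z_{i_l}a_{i_l}.$$
Since $x_t$ is a signed sum of $a_{i_1},\dots,a_{i_t}$, each $y_t$ is a signed sum of all the entries of $a_H$. Lemma 1 gives $|y_t|>g$. By construction,
$$|y_t-y_{t-1}|=|x_t-(x_{t-1}+z_{i_t}a_{i_t})|\le2g.$$
By $(*)$, all the $y_t$ have the same sign. In particular, $y_0=\langle a_H,z\rangle$ and $y_h=x_h$ do. ∎

### A.3 Proof of Theorem 2

The next two lemmas treat the cases $T_j\le1$ and $T_j>1$. The test vector at the end of the first proof is the one used in [9].

**Lemma 3.** *The inequalities (3) hold for $(j,k)$ if and only if $m_{jk}>\delta'$ and $T_j\le1$. In that case $T_j<1$, and $\beta_j\langle a,\beta\rangle>0$ on $B_R$. The last property by itself implies $T_j<1$.*

*Proof.* Under (3) we have $\phi_j>0$, and so $\operatorname{sign}(\beta_j)\langle a\pm b,\beta\rangle>\delta'$ on $B_R$. This gives $m_{jk}>\delta'$ and $\beta_j\langle a,\beta\rangle>0$. Evaluating the latter at $\beta_j=1$, $\beta_i=-\operatorname{sign}a_i$ $(i\ne j)$ gives $T_j<1$.

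Conversely, let $m_{jk}>\delta'$ and $T_j\le1$. For sign vectors with $z_j=1$ we have $\langle a,z\rangle\ge1-T_j\ge0$. By Lemma 1, $\langle a,\beta\rangle>0$ for all $\beta\in B_R$ with $\beta_j>0$. For such $\beta$ and $\phi=a\pm b$, we get $\langle\phi,\beta\rangle\ge m_{jk}>\delta'$. Taking $\beta_j=1$ and $\beta_i=-R\operatorname{sign}\phi_i$ for $i\ne j$ gives (3). ∎

**Lemma 4.** *Suppose $m_{jk}>\delta'$ and $T_j>1$. Then $j\in H$ and $\theta\le g<1$. Let $c_1,\dots,c_q$ be the numbers $|a_i|$ for $i\in H\setminus\{j\}$. Then $\sum_ic_i>1+g$, and no signed sum of the $c_i$ lies in $[1-g,1+g]$.*

*Proof.* Lemma 1 forces $H\ne\emptyset$. Since $a_j=1$ is a largest entry in absolute value, $j\in H$ and $g<1$.

Take $z_j=-1$ and $z_i=\operatorname{sign}a_i$ for $i\ne j$. Then $\langle a,z\rangle=T_j-1>0$, so Lemma 1 gives $T_j-1>g$ and $\sum_ic_i-1>g$. As $\|a\|_1=1+T_j$, the first inequality rearranges to $T_j>R+\delta'$. Hence
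$$g\ge\frac{(R-1)(1+R+\delta')+2\delta'}{R+1}=\theta.$$
The last claim is the bound $|\langle a_H,z_H\rangle|>g$, applied to all $z$ with $z_j=-1$. ∎

*Proof of Theorem 2(a).* By Lemma 3, it suffices to show that recovery together with $T_j>1$ forces $\mu_S>\mu^*(\theta)$. This is clear if $\theta=0$. Otherwise Lemma 4 gives $0<\theta<1$, so $d=\lceil1/\theta\rceil\ge2$.

Suppose $\mu_S\le(1+\theta)/d$. Then every $c_i$ lies in $J=[\theta,(1+\theta)/d]$. Since $\sum_ic_i>1+\theta$, we have $q>d$. Choose $d'\in\{d-1,d\}$ with $q-d'$ even, and give a plus sign to $d'-1$ of the $c_i$. An odd number of them remain. Sort these as $u_1\le\dots\le u_{2l+1}$ and give them alternating signs. Pairing consecutive terms shows that
$$u_1\le u_1-u_2+u_3-\dots+u_{2l+1}\le u_{2l+1}.$$
The resulting signed sum of all the $c_i$ is therefore a sum of $d'$ numbers in $J$. It lies in
$$[(d-1)\theta,\,1+\theta]\subseteq[1-\theta,\,1+\theta]\subseteq[1-g,\,1+g],$$
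which contradicts Lemma 4. Finally, if $\theta\ge1$ then $\mu^*(\theta)=1+\theta>\mu_S$. ∎

*Proof of Theorem 2(b).* Take $s=d+1$, $p=s+1$, $\Sigma_{SS^c}=0$, and all on-support correlations equal to $\mu\in(0,1)$. This matrix is positive definite. By Lemma 3, MRI fails if $d\mu>1$.

If $\theta=0$, choose an irrational $\mu<\mu_0$ and an integer $d>1/\mu$. Each $\langle a,z\rangle$ is $\pm1$ plus an integer multiple of $\mu$. It is therefore nonzero, and recovery holds.

If $0<\theta<1$, let $d=\lceil1/\theta\rceil$. Since $2\le d<1+1/\theta$, the number $\mu^*=\mu^*(\theta)$ satisfies $\theta<\mu^*<1$. Fix $j\in S$ and $\beta\in B_R$. Either the other $d$ entries of $\beta$ have a common sign, or one of them has the sign of $\beta_j$. Hence
$$|\langle a,\beta\rangle|\ge\min\{\,d\mu-R,\ \ 1+\mu-R(d-1)\mu\,\}.$$
At $\mu=\mu^*$ we have $d\mu=R+\delta'$. The first expression then equals $\delta'$, and the second equals $\delta'+(1+R)(\mu^*-\theta)>\delta'$. For $\mu$ slightly above $\mu^*$, both exceed $\delta'$ and $d\mu>1$. ∎

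### A.4 Other proofs

*Proof of Theorem 3.* Fix $j\in S$ and the corresponding $k$. Let $I=S\setminus\{j\}$ and $z=-\operatorname{sign}\Sigma_{Ij}$, and put
$$u=\langle\Sigma_{Ij},z\rangle=-T_j,\qquad v=\langle\Sigma_{Ik},z\rangle,\qquad c=\Sigma_{jk}\le1.$$
Extend $z$ by zeros. Recovery for $\beta=z+e_j$ gives $|u+1|>|v+c|$, and recovery for $\beta=z+e_k$ gives $|v+1|>|u+c|$. With $D=u+v+1+c$, taking differences of squares yields
$$(u-v+1-c)D>0,\qquad(v-u+1-c)D>0.$$
Their sum is $2(1-c)D>0$, so $D>0$. The first inequality now gives $u-v+1-c>0$. Adding $D$ gives $2(u+1)>0$, that is, $T_j<1$. This holds for every $j\in S$, so Lemma 3 yields MRI. Since MRI implies recovery, the two intersections are equal. ∎

*Proof of Theorem 4.* (a) By Lemma 3, $T_j<1$ for all $j\in S$. Thus $\Sigma_{SS}$ is strictly diagonally dominant and invertible. Fix $k\in S^c$, and put $w=\Sigma_{SS}^{-1}b$, $z=\operatorname{sign}w$ and $y=\Sigma_{SS}z$. Lemma 3 gives $z_jy_j>0$ for all $j\in S$, and $|y|_{\min}>|\langle b,z\rangle|$. Therefore
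$$|y|_{\min}>\langle b,z\rangle=\langle w,y\rangle=\sum_{j\in S}|w_j||y_j|\ge\|w\|_1\,|y|_{\min},$$
so $\|w\|_1<1$. The second assertion follows from Theorem 2(a).

(b) For $\epsilon\in(0,1)$, let
$$\Sigma_{SS}=(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon I_3,\qquad w=\tfrac M2(1,-1,0)^T,\qquad\Sigma_{S4}=\Sigma_{SS}w=\epsilon w.$$
Then $\|\Sigma_{SS}^{-1}\Sigma_{S4}\|_1=M$. The Schur complement of $\Sigma_{SS}$ is $1-\epsilon M^2/2$, which is positive for small $\epsilon$. Any $\beta\in B_R$ has two entries of the same sign, so $|\mathbf 1^T\beta|\ge2-R$. Hence
$$m_{j4}\ge(1-\epsilon)(2-R)-\epsilon R-\epsilon RM.$$
This exceeds $\delta'$ for small $\epsilon$, because $2-R>\delta'$. ∎

*Proof of Proposition 1.* By (6) and the constancy of sign on boxes, recovery holds if and only if $\sum_{i\in S}\psi(z_i(a\pm b)_i)>\delta'$ for all $j,k$, both signs, and all $z\in\{\pm1\}^S$ with $\langle a,z\rangle\ge0$. A violated inequality certifies failure, so the problem is in coNP.

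Take an instance of the NP-complete Subset Sum problem, with positive integers $x_1,\dots,x_\ell$ and target $t\ge1$. We may assume $x_i\le t\le A:=\sum_ix_i$. Define
$$w_0=7A+2t,\qquad w_i=x_i\ \ (1\le i\le\ell),\qquad w_{\ell+1}=\dots=w_{\ell+4}=2A.$$
The total $W=16A+2t\le18\ell t$ is even, so every signed sum of the $w_i$ is even.

Consider a signed sum with $z_0=-1$. If one of the last four signs is negative, the sum is at most $A+4A-w_0<0$. Otherwise it equals $\sum_{i=1}^{\ell}z_ix_i+A-2t$. Thus some signed sum vanishes if and only if the instance has a solution.

Let $S=\{0,\dots,\ell+4\}$ and add one further covariate $k$. Put $\Sigma_{0i}=\Sigma_{i0}=w_i/w_0$ for $i\in S\setminus\{0\}$, and set all other off-diagonal entries to zero. Then
$$\|\Sigma-I\|_{\rm op}=w_0^{-1}\Big(\sum_{i\ge1}w_i^2\Big)^{1/2}\le\frac{\sqrt{17}}7<\frac35.$$

Let $R-1$ and $\delta'$ lie in $[0,1/W]$. If the instance has a solution, then $m_{0k}=0$ and recovery fails. If it has none, then $|\langle w,\beta\rangle|\ge2-(R-1)W\ge1$ on $B_R$, so $m_{0k}\ge1/w_0>\delta'$. For $i\ge1$ we have $m_{ik}\ge1-2R/7\ge3/7>\delta'$. Hence recovery holds exactly when there is no solution. Taking $(R,\delta')=(1,0)$ proves (a).

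For (b), take $(R,\delta')=(1,1/W)$ or $(1+1/W,0)$. Then $N=sW$ or $N=2W+1$, respectively. An algorithm as in (b), where we may assume $\epsilon<1$, would solve Subset Sum in time $t^{1-\epsilon}\operatorname{poly}(\ell,\log t)$. This is $O(t^{1-\epsilon/2}2^{\eta\ell})$ for every $\eta>0$. By the main theorem of [1], SETH implies that for each $\epsilon'>0$ there is $\eta>0$ such that Subset Sum has no $O(t^{1-\epsilon'}2^{\eta\ell})$-time algorithm. Taking $\epsilon'=\epsilon/2$ gives a contradiction. ∎

*Proof for Example 1.* The first alternative is sufficient by Lemma 3. Suppose (5) holds, and order the three $\tilde\phi_i$ as $f_1\ge f_2\ge f_3$. Since $H\neq\emptyset$, it contains $j$, so $f_1\ge\phi_j\ge0$. Then (5) gives $f_3>Rf_1-f_2\ge0$. If $\beta\in B_R$ has $a_i\beta_i>0$ for at least two $i\in H$, it follows that
$$\langle\phi,\beta\rangle\ge f_2+f_3-Rf_1-R\|\phi_{S\setminus H}\|_1>\delta'.$$
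This holds for both $\phi=a\pm b$, and one of $\pm\beta$ always has the stated property. Hence $m_{jk}>\delta'$.

Conversely, assume recovery. If $T_j\le1$, Lemma 3 gives the first alternative. If $T_j>1$, apply Lemma 4. Since $c_i\le1<\sum_i c_i$, we have $q\ge2$. Since $R\ge3/2$, we have $\|a\|_1\le5g$, so $|H|\le4$ and $q\le3$.

Suppose $q=3$, with $c_1\ge c_2\ge c_3>g$ and $C=c_1+c_2+c_3>1+g$. Lemma 4 leaves two cases.

- If $1+c_3-c_1-c_2>g$, the same holds with $c_1$ or $c_2$ in the role of $c_3$. Adding the three inequalities gives $3-C>3g$. Then $1+C=(3-C)+2(C-1)>5g$.
- If $1+c_3-c_1-c_2<-g$, then $1\ge c_1\ge c_2>c_3+g>2g$, so $1+C>6g$.

Both contradict $\|a\|_1\le5g$. Hence $q=2$ and $|H|=3$, and any two of $1,c_1,c_2$ sum to more than the third. By Lemma 1, $\langle a,\beta\rangle>0$ whenever $\beta\in B_R$ has $a_i\beta_i>0$ for two indices $i\in H$. For such $\beta$ we have $\langle\phi,\beta\rangle\ge m_{jk}>\delta'$.

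Take $\beta_i=-R\operatorname{sign}a_i$ at an index of $H$ maximizing $\tilde\phi_i$, take $\beta_i=\operatorname{sign}a_i$ at the other two, and take $\beta_i=-R\operatorname{sign}\phi_i$ outside $H$. This gives (5). ∎
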